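# On the Regret of the Distributed Online Conjugate Gradient Method: A Counterexample and Short Proofs of Corrected Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Zhu, Shang, and Wu stated an $O(\sqrt T)$ regret bound for a distributed online conjugate gradient algorithm, where $T$ is the number of rounds. We show that their theorem is false as stated, so it has no proof at full strength. The counterexample has linear regret, satisfies their assumptions and the auxiliary bounds used in their proof, and survives the correction of a sign in the algorithm. We then give short, self-contained proofs of their inequality in two settings. For the unchanged algorithm, it follows in a few lines from two properties of offline conjugate gradients, but its right-hand side is then at least linear in $T$. For a safeguarded algorithm, it holds with the published constants for every admissible sequence of losses and gives regret $O(\sqrt T)$.

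## 1. Introduction

In distributed online optimization, the agents of a network repeatedly make decisions before seeing their local costs. An agent is judged by its regret, the excess of its accumulated cost over that of the best fixed decision. A recent account of the subject is [2].

Many algorithms for this problem use Nesterov's dual averaging [3]. Duchi et al. [4] extended it to networks and separated its error into an optimization term and a disagreement term. Hosseini et al. [5, Theorem 6] obtained $O(\sqrt T)$ regret for an online version. Xu et al. [1] replaced the gradients by conjugate directions and chose the step sizes by exact line search. Their main theorem claims an $O(\sqrt T)$ bound for the resulting algorithm, D-OCG. In the centralized setting, Reddi et al. [6] disproved the regret bound for Adam using periodic gradients that the algorithm weights unequally. Kobayashi and Iiduka [7] bounded the regret of a conjugate gradient variant of Adam by damping the conjugate coefficient.

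This paper makes two contributions. First, we disprove [1, Theorem 1]; we know of no earlier counterexample. The idea of unequal weighting comes from [6]. The additional work here is to control the conjugate coefficients and the exact line search simultaneously.

Second, we prove corrected statements without using any lemma of [1]. Theorem 2 needs no network analysis at all. Theorem 3 follows the decomposition of [4, 5] and treats the conjugate term as an additive error, as in [7]. We claim no novelty for these devices. What we add is an estimate for unequal, nonmonotone step sizes and a Cauchy–Schwarz step that yields the network constant of [1].

Section 2 fixes the setting, and Section 3 describes the algorithm and its safeguards. Section 4 states the results and proves the upper bounds. Section 5 contains the counterexamples, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Distributed Online Optimization

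In round $t$, each agent $j\in\{1,\dots,n\}$ chooses $x_j(t)\in\mathcal X\subset\mathbb R^p$ and then receives a loss $f_{tj}:\mathbb R^p\to\mathbb R$. The regret of agent $i$ against $x^*\in\mathcal X$ is
$$R_T=\sum_{t=1}^T\bigl(f_t(x_i(t))-f_t(x^*)\bigr),\qquad f_t=\frac1n\sum_{j=1}^n f_{tj}.$$
The function $f_t$ is not defined in [1], and we use the average, as in [5]. In our counterexamples all agents have the same loss, so they also apply if $f_t$ means the local loss or the sum.

### 2.2. Conjugate Gradient Method

Given gradients $g_1,g_2,\dots$, the truncated Polak–Ribière–Polyak rule [8] sets $\beta_1=0$, $d_1=-g_1$, and
$$\beta_t=\max\left\{0,\frac{\langle g_t,g_t-g_{t-1}\rangle}{\|g_{t-1}\|^2}\right\},\qquad d_t=-g_t+\beta_td_{t-1}.\tag{1}$$
We put $\beta_t=0$ if $g_{t-1}=0$.

For Hessian bounds $0<m\le M$, write $\kappa=(M+m)/m\ge2$. Section 2.2 of [1] quotes two properties from the theory for a single fixed objective. They are a norm comparison and sufficient descent with a constant $c>0$:
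$$\|g_t\|\le\|d_t\|\le\kappa\|g_t\|,\tag{2}$$
$$\langle g_t,d_t\rangle\le-c\|g_t\|^2.\tag{3}$$
The offline theory does not cover changing objectives, so we assume these properties only where we say so.

### 2.3. Constructs and Assumptions

We work under the following assumptions.

- (i) Each $f_{tj}$ is convex and twice continuously differentiable, with $\|\nabla f_{tj}\|\le L$ on $\mathcal X$.
- (ii) The set $\mathcal X$ is compact and convex, contains $0$, and has diameter at most $R$.
- (iii) The weight matrix $P=(p_{jk})$ is symmetric and doubly stochastic, and $\sigma=\|P-J\|_2<1$, where $J=\mathbf 1\mathbf 1^{\mathsf T}/n$.
- (iv) We have $mI\preceq\nabla^2f_{tj}\preceq MI$ on a sublevel set of $f_{tj}$ containing $\mathcal X$.

Thus the "second largest eigenvalue" $\sigma_2(P)$ of [1] is understood in absolute value, as in [4].

Vector norms are Euclidean, and a bar denotes an average over agents. We write $\pi$ for the Euclidean projection onto $\mathcal X$. It is nonexpansive, and every point on the segment from $w$ to $\pi(w)$ has projection $\pi(w)$.

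## 3. Distributed Online Conjugate Gradient Algorithm

**Algorithm 1 (D-OCG [1]).** Start from $x_j(1)\in\mathcal X$ and $z_j(1)=0$. In round $t$, agent $j$ computes $g_j(t)=\nabla f_{tj}(x_j(t))$, obtains $\beta_j(t)$ and $d_j(t)$ from (1), and sets
$$\lambda_j(t)\in\arg\min_{\ell\ge0}f_{tj}\Bigl(x_j(t)+\frac{\ell}{2\sqrt t}\,d_j(t)\Bigr),\tag{4}$$
$$z_j(t+1)=\sum_{k=1}^n p_{jk}z_k(t)-d_j(t),\qquad x_j(t+1)=\pi\Bigl(\pm\frac{\lambda_j(t)}{\sqrt t}\,z_j(t+1)\Bigr).\tag{5}$$

With the proximal function $\varphi(x)=\|x\|^2/2$ of [1, Theorem 1], the printed algorithm has the plus sign. Since $z_j$ accumulates $-d_j$, the minus sign was presumably intended. We treat both.

**Algorithm 2 (safeguarded D-OCG).** Choose $\Lambda>0$ and $b\ge0$, and let $\varepsilon_t=\min\{1/2,\ b/(3\sqrt t)\}$. Run Algorithm 1 with the minus sign and two changes:

1. Cap $\beta_j(t)$ at $\varepsilon_t$. If the resulting direction has norm greater than $\kappa L/2$, restart with $\beta_j(t)=0$.
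2. Restrict the line search (4) to $(1-\varepsilon_t)\Lambda\le\ell\le\Lambda$.

Neither change requires additional communication.

## 4. Regret Bound Analysis

Put
$$\lambda=\max_{j\le n,\ t\le T}\lambda_j(t),\qquad C=\frac{n+2}{(1-\sigma)\sqrt n},$$
and suppose that $\lambda>0$. Theorem 1 of [1] asserts that Algorithm 1 satisfies
$$R_T\le B_T(b,D):=\Bigl[C\kappa+\frac{(b+1)\kappa^2}{2}\Bigr]\lambda L^2\sqrt T+\frac{(b+1)R^2\sqrt T}{\lambda}+bD\tag{6}$$
for two nonnegative constants $b$ and $D$.

In the proof given there, $b$ bounds the coefficients $\beta_j(t)$. The constant $D$ bounds $\varphi^*_\alpha(\bar z(T))$ at the final step size $\alpha$, where
$$\varphi_\alpha^*(z)=\max_{x\in\mathcal X}\Bigl\{\langle z,x\rangle-\frac{\|x\|^2}{2\alpha}\Bigr\}.$$
If $b$ and $D$ could depend arbitrarily on $T$, the assertion would be empty, because $R_T\le LRT$.

Our results are as follows.

**Theorem 1.** *Fix either sign in (5), any $n$, and any $P$ satisfying (iii). There are a set $\mathcal X\subset\mathbb R^4$, initial points, and an infinite sequence of quadratic losses satisfying (i), (ii), and (iv), with $R=1$, $L=2$, $m=1/200$, and $M=1$, for which Algorithm 1 behaves as follows. For all $j$, $t$, and $\alpha>0$, property (2) holds and*
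$$\lambda_j(t)=2,\qquad\beta_j(t)\le224,\qquad\varphi_\alpha^*(\pm\bar z(t))\le\tfrac1{10}.$$
*Nevertheless, for a fixed $x^*\in\mathcal X$, every agent has $\liminf_{T\to\infty}R_T/T\ge3/100$. Hence, whatever the constants $b$ and $D$, inequality (6) fails for all large $T$.*

**Theorem 2.** *Run Algorithm 1 with either sign. Suppose that in round $T$ at least one agent has a nonzero gradient and satisfies (2) and (3). Then*
$$R_T\le\frac{L^2T}{2m}\le B_T(b,D)$$
*for all $b,D\ge0$ with $b+1\ge M/(2cm)$. In particular, (6) holds.*

**Theorem 3.** *Assume only (i)–(iii). Run (5) with the minus sign and the directions $d_j(t)=-g_j(t)+\beta_j(t)d_j(t-1)$, where $d_j(0)=0$. The numbers $\beta_j(t),\lambda_j(t)\ge0$ may be arbitrary, for example those given by (1) and (4). Let $G\ge L$ bound all $\|d_j(t)\|$ with $t\le T$, and set*
$$\delta_t=\max_j\ \max\Bigl\{\beta_j(t),\ 1-\frac{\lambda_j(t)}{\lambda}\Bigr\}.$$
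*Then*
$$R_T\le(2CLG+G^2)\lambda\sqrt T+\frac{R^2\sqrt T}{\lambda}+4GR\sum_{t=1}^T\delta_t.\tag{7}$$

**Corollary 1.** *Algorithm 2 satisfies (6), with its parameter $b$ and with $D=0$, for every $T$, every agent, and every $x^*\in\mathcal X$. Moreover, $\Lambda/2\le\lambda\le\Lambda$, so $R_T=O(\sqrt T)$.*

Theorem 2 recovers the published inequality once the offline properties are granted, and Theorem 1 shows that (3) cannot be omitted from it. It gives no sublinear rate, because the line search forces $\lambda$ to grow at least like $\sqrt T$. Theorem 3 supplies a valid replacement for the terms involving $b$ and $D$.

*Proof of Theorem 2.* Strong convexity gives, for every $x\in\mathcal X$,
$$f_t(x)-f_t(x^*)\le L\|x-x^*\|-\frac m2\|x-x^*\|^2\le\frac{L^2}{2m}.$$
This proves the first inequality.

Let $j$ be the agent in the hypothesis, with point $x$, gradient $g$, and direction $d$ in round $T$. By (3), its exact step $s=\lambda_j(T)/(2\sqrt T)$ is positive. The segment from $x$ to $x+sd$ lies in the sublevel set of (iv), so
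$$0=\langle\nabla f_{Tj}(x+sd),d\rangle\le\langle g,d\rangle+sM\|d\|^2\le(sM\kappa^2-c)\|g\|^2.$$
Thus $\lambda\ge2c\sqrt T/(M\kappa^2)$. The term of (6) containing $\kappa^2$ is therefore already at least $(b+1)cL^2T/M\ge L^2T/(2m)$. $\square$

For Theorem 3, define
$$a_1=\lambda,\qquad a_t=\frac{\lambda}{\sqrt{t-1}}\quad(t\ge2),\qquad y_t=\pi(-a_t\bar z(t)).$$
The sequence $a_t$ is nonincreasing, and $\sum_{t\le T}a_t\le2\lambda\sqrt T$. Double stochasticity gives $\bar z(t+1)=\bar z(t)-\bar d(t)$. We need two lemmas. The first is the standard dual averaging estimate [3, 4].

**Lemma 1.** *In the setting of Theorem 3,*
$$\sum_{t=1}^T\langle\bar d(t),x^*-y_t\rangle\le\lambda G^2\sqrt T+\frac{R^2\sqrt T}{2\lambda}.$$

*Proof.* The point $y_t$ minimizes the $(1/a_t)$-strongly convex function $F_t(x)=\langle\bar z(t),x\rangle+\|x\|^2/(2a_t)$ on $\mathcal X$. Hence
$$\begin{aligned}
F_{t+1}(y_{t+1})&\ge F_t(y_{t+1})-\langle\bar d(t),y_{t+1}\rangle\\
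&\ge F_t(y_t)+\frac{\|y_{t+1}-y_t\|^2}{2a_t}-\langle\bar d(t),y_{t+1}\rangle\\
&\ge F_t(y_t)-\langle\bar d(t),y_t\rangle-\frac{a_tG^2}{2}.
\end{aligned}$$
Sum over $t$, and use $F_1(y_1)=0$ together with
$$F_{T+1}(y_{T+1})\le F_{T+1}(x^*)\le-\sum_{t=1}^T\langle\bar d(t),x^*\rangle+\frac{R^2\sqrt T}{2\lambda}.\qquad\square$$

**Lemma 2.** *For $2\le t\le T$, the distances $r_j=\|x_j(t)-y_t\|$ satisfy*
$$r_i+\frac2n\sum_{j\ne i}r_j\le CGa_t+3R\delta_{t-1}.$$

*Proof.* Let $E(t)$ be the matrix with rows $z_j(t)-\bar z(t)$. Then $E(1)=0$, and $E(t+1)-(P-J)E(t)$ has rows $\bar d(t)-d_j(t)$. In the Frobenius norm, this gives $\|E(t+1)\|_F\le\sigma\|E(t)\|_F+\sqrt n\,G$. Therefore
$$\|E(t)\|_F\le\frac{\sqrt n\,G}{1-\sigma}.$$

Put $\theta=\lambda_j(t-1)/\lambda\in[0,1]$. By (5) and the segment property of $\pi$,
$$x_j(t)=\pi\bigl(-\theta a_tz_j(t)\bigr),\qquad y_t=\pi\bigl(-\theta a_t\bar z(t)+(1-\theta)y_t\bigr).$$
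Nonexpansiveness yields $r_j\le a_t\|z_j(t)-\bar z(t)\|+R\delta_{t-1}$.

The weight vector $(1,2/n,\dots,2/n)$ has sum at most $3$ and Euclidean norm at most $1+2/n$. By Cauchy–Schwarz, the weighted sum of the $r_j$ is at most
$$\Bigl(1+\frac2n\Bigr)a_t\|E(t)\|_F+3R\delta_{t-1}\le CGa_t+3R\delta_{t-1}.\qquad\square$$

*Proof of Theorem 3.* Let $t\ge2$. The Lipschitz bound and convexity at $x_j(t)$ give
$$f_{tj}(x_i(t))-f_{tj}(x^*)\le L\|x_i(t)-x_j(t)\|+Lr_j+\langle g_j(t),y_t-x^*\rangle.$$
The first norm vanishes for $j=i$ and is at most $r_i+r_j$ otherwise. Also, $\|g_j(t)+d_j(t)\|\le G\delta_t$. Averaging over $j$ and applying Lemma 2, we get
$$f_t(x_i(t))-f_t(x^*)-\langle\bar d(t),x^*-y_t\rangle\le CLGa_t+3LR\delta_{t-1}+GR\delta_t.$$

For $t=1$, we have $\|\bar d(1)\|\le L$. Since $C\ge2$ and $G\ge L$, the left-hand side is then at most
$$2LR\le2\lambda L^2+\frac{R^2}{2\lambda}\le CLGa_1+\frac{R^2\sqrt T}{2\lambda}.$$
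Summing over $t$ and adding Lemma 1 gives (7). $\square$

*Proof of Corollary 1.* The safeguards give $\Lambda/2\le\lambda\le\Lambda$ and $\delta_t\le\varepsilon_t$, so $\sum_{t\le T}\delta_t\le\frac23b\sqrt T$. They also allow the choice $G=\kappa L/2\ge L$. The first two terms of (7) then sum to at most $B_T(0,0)$. By the arithmetic–geometric mean inequality, the last term is at most
$$\tfrac43b\kappa LR\sqrt T\le\sqrt2\,b\kappa LR\sqrt T\le b\Bigl(\frac{\kappa^2\lambda L^2}{2}+\frac{R^2}{\lambda}\Bigr)\sqrt T=B_T(b,0)-B_T(0,0).\qquad\square$$

## 5. Counterexamples

We construct gradients whose first coordinates have a negative mean, although the first coordinates of their conjugate directions cancel in pairs. The algorithm accumulates only the directions and therefore misses this mean.

Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$. Put $\eta_t=\sqrt{2/t}$, and let $N_t=15$ for even $t$ and $N_t=10$ for odd $t$.

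**Lemma 3.** *There are nonzero vectors $g_t\in\mathbb R^4$ for which rule (1) gives $d_1\perp e_1$ and $\beta_2=224$, and for $t\ge2$,*
$$\|g_t\|=1,\qquad\|d_t\|=N_t,\qquad\langle g_t,d_t\rangle=-\eta_t,\qquad\langle d_t,e_1\rangle=\frac{(-1)^t}{10},\qquad|\langle g_t,e_1\rangle|\le0.26.\tag{8}$$
*Moreover, for $t\ge3$,*
$$\beta_t=\frac{\sqrt{N_t^2+1-2\eta_t}}{N_{t-1}},\qquad\langle g_t,e_1\rangle=(-1)^{t+1}\frac{1+\beta_t}{10}.\tag{9}$$

*Proof.* Take $g_1=e_2/\sqrt{224}$ and $g_2=(-e_1+\sqrt{99}\,e_3)/10$. Then $\beta_2=224$ and $d_2=-g_2-\sqrt{224}\,e_2$, so (8) holds at $t=2$.

Let $t\ge3$, assume (8) at $t-1$, and let $\gamma$ be the value prescribed for $\beta_t$ in (9). Then $0.6<\gamma<1.6$ and $\gamma N_{t-1}>9$. We seek a unit vector $g_t$ whose inner products with the unit vectors $e_1$, $g_{t-1}$, and $d_{t-1}/N_{t-1}$ are the entries of
$$q=\Bigl((-1)^{t+1}\frac{1+\gamma}{10},\ \ 1-\gamma,\ \ \frac{1-\eta_t}{\gamma N_{t-1}}\Bigr)^{\mathsf T}.$$
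Here $\|q\|^2\le0.26^2+0.6^2+9^{-2}<1/2$.

By (8), the off-diagonal entries of the Gram matrix $\Gamma$ of those three vectors are at most $0.26$, $0.01$, and $0.1$ in absolute value. Diagonal dominance gives $\Gamma\succeq0.64\,I$. The vector in their span with the required inner products therefore has squared norm $q^{\mathsf T}\Gamma^{-1}q<1$. Adding a suitable vector orthogonal to this three-dimensional span produces a unit vector $g_t$.

Rule (1) now gives $\beta_t=1-\langle g_t,g_{t-1}\rangle=\gamma$. This proves (9) and the last condition in (8). Finally,
$$\begin{aligned}
\langle g_t,d_t\rangle&=-1+(1-\eta_t)=-\eta_t,\\
\|d_t\|^2&=1-2(1-\eta_t)+\gamma^2N_{t-1}^2=N_t^2,\\
\langle d_t,e_1\rangle&=(-1)^t\frac{1+\gamma}{10}+(-1)^{t-1}\frac{\gamma}{10}=\frac{(-1)^t}{10}.\qquad\square
\end{aligned}$$

*Proof of Theorem 1.* Let $\mathcal X=\{se_1:0\le s\le1\}$ and $x^*=e_1$. With the vectors of Lemma 3 and the chosen sign, define $x(1)=z(1)=0$ and
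$$z(t+1)=-\sum_{k=1}^td_k,\qquad x(t+1)=\pi\Bigl(\pm\frac2{\sqrt t}\,z(t+1)\Bigr).$$
Start every agent at $0$ and give it the loss
$$f_t(x)=\langle g_t,x-x(t)\rangle+\frac{h_t}{2}\|x-x(t)\|^2,\qquad h_t=-\frac{\sqrt t\,\langle g_t,d_t\rangle}{\|d_t\|^2}.$$
This sequence is fixed in advance and does not depend on $T$. We have $h_1=1$ and $h_t=\sqrt2/N_t^2\in[1/200,1/50]$ for $t\ge2$. Thus (i), (ii), and (iv) hold with the stated constants.

We check by induction that every agent follows $(x(t),z(t))$. At $x(t)$ its gradient is $g_t$, so its direction is $d_t$. The function $s\mapsto f_t(x(t)+sd_t)$ has the unique minimizer $s=1/\sqrt t$, so (4) returns $\lambda_j(t)=2$. Since the rows of $P$ sum to one, (5) produces $(x(t+1),z(t+1))$.

Lemma 3 gives $\beta_t\le224$. It also gives (2), because $1\le\|d_t\|/\|g_t\|\le15<\kappa=201$. By (8), $\langle z(t),e_1\rangle\in\{0,-1/10\}$ for every $t$. Consequently,
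$$\varphi_\alpha^*(\pm z(t))\le\frac1{10},\qquad\|x(t+1)\|\le\frac1{5\sqrt t}.$$

For $t\ge3$, the regret in round $t$ is
$$\langle g_t,x(t)-e_1\rangle-\frac{h_t}2\|e_1-x(t)\|^2\ \ge\ (-1)^t\frac{1+\beta_t}{10}-\|x(t)\|-\frac1{100}.$$
By (9), $\beta_t$ tends to $\sqrt{226}/10>1.5$ along even $t$ and to $\sqrt{101}/15<0.7$ along odd $t$. Hence
$$\liminf_{T\to\infty}\frac{R_T}{T}\ge\frac{1.5-0.7}{20}-\frac1{100}=\frac3{100}.$$
Since $\lambda=2$, the right-hand side of (6) is $O(\sqrt T)$ for any fixed $b$ and $D$. $\square$

**Remark 1.** The example also contradicts [1, Lemma 4]. Equations (40)–(46) of that paper replace $\beta_j(t)$ by $b$ in a sum of terms $\beta_j(t)\langle d_j(t-1),y(t)-x^*\rangle$, treating the inner products as if they all had the same sign. In our example their signs alternate.

**Remark 2.** Even if (2) and (3) hold in every round with $c=1$, Algorithm 1 can have linear regret. In both examples below, all agents start at $0$ and share their losses.

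For the plus sign, take $\mathcal X=[0,1]$ and $f_t(x)=(x-1)^2/2$. Then $z(t+1)=-t$ and $x(t)=0$, so $R_T=T/2$ against $x^*=1$.

For the minus sign, let $v=(3,-4)/5$ and $\mathcal X=\{sv:0\le s\le1\}$. Take $f_t(x)=\langle g_t,x\rangle+\|x\|^2/2$, where $g_t$ cycles through
$$(1,0),\quad(1,0),\quad(0,2),\quad(0,2).$$
While the iterates stay at $0$, we have $-d_1=(1,0)$, and from $t=2$ onward $-d_t$ cycles through
$$(1,0),\quad(4,2),\quad(0,2),\quad(1,\tfrac12).$$
These directions satisfy (3) with $c=1$ and (2) with $m=1$, $M=2$. The numbers $5\langle z(t+1),v\rangle$ cycle through $3,6,10,2$. They are positive, so the iterates do stay at $0$, whatever the step sizes. Against $x^*=v/2$, the regret is $T/8$ whenever $4$ divides $T$.

## 6. Conclusion

The published regret theorem for D-OCG is false, with or without the sign correction. Under the two offline properties quoted in [1], its inequality has a proof of a few lines, but the regret can still be linear. With the corrected sign, the algorithm obeys (7), whose remainder measures the conjugate coefficients and the variation of the line search parameters. Controlling these quantities and the length of the directions restores both the published constants and the $O(\sqrt T)$ rate.

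## References

[1] C. Xu, J. Zhu, Y. Shang, and Q. Wu, "A distributed conjugate gradient online learning method over networks," *Complexity*, vol. 2020, Article ID 1390963, 2020.

[2] D. Yuan, A. Proutiere, and G. Shi, "Multi-agent online optimization," *Foundations and Trends in Optimization*, doi:10.1561/2400000037; arXiv:2612.43892.

[3] Y. Nesterov, "Primal-dual subgradient methods for convex problems," *Mathematical Programming*, vol. 120, no. 1, pp. 221–259, 2009.

[4] J. C. Duchi, A. Agarwal, and M. J. Wainwright, "Dual averaging for distributed optimization: convergence analysis and network scaling," *IEEE Transactions on Automatic Control*, vol. 57, no. 3, pp. 592–606, 2012.

[5] S. Hosseini, A. Chapman, and M. Mesbahi, "Online distributed optimization on dynamic networks," 2014, arXiv:1412.7215.

[6] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," in *International Conference on Learning Representations*, 2018; arXiv:1904.09237.

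[7] Y. Kobayashi and H. Iiduka, "Conjugate-gradient-based Adam for stochastic optimization and its application to deep learning," 2020, arXiv:2003.00231.

[8] J. C. Gilbert and J. Nocedal, "Global convergence properties of conjugate gradient methods for optimization," *SIAM Journal on Optimization*, vol. 2, no. 1, pp. 21–42, 1992.
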